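\documentclass[final,onefignum,onetabnum]{siamart220329}
\usepackage{amsfonts,amssymb,algorithmic,amsopn}
\newsiamremark{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spans}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\headers{A GLOBALLY CONVERGENT INEXACT JACOBI--DAVIDSON METHOD}{}
\title{A globally convergent inexact harmonic Jacobi--Davidson method
for non-Hermitian and nonlinear eigenproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the inexact Jacobi--Davidson (JD) method with harmonic extraction and
a fixed shift $\tau$ for a general complex matrix $A$. Suppose that $A$ has an
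eigenvalue within distance $h$ of $\tau$, that $A-\tau I$ is nonsingular with $m$
singular values below $g$, and that the correction equations are solved to a fixed
relative residual $\eta$ with $\eta^2+(h/g)^2<1$. We add a safeguard for the steps
at which no harmonic Ritz value is within distance $h$ of $\tau$. We prove that
the unrestarted method then reaches the relative residual $\eps$ in
$O(m\log^2(1/(\xi\eps)))$ outer iterations, where $\xi>0$ measures the component
of the start along a corresponding left eigenvector. No gap, normality,
diagonalizability or separation of Ritz values is assumed. Given a resolvent bound
on the circle $|z-\tau|=h$, the count is linear in $\log(1/\eps)$, and that bound
enters only through an additive polylogarithmic delay. The results hold for
pencils and holomorphic eigenproblems under an analogous hypothesis. They are
unaffected when any part of the test space is projected out of the correction
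equation, in the spirit of the JD-V method. Examples show that the squared
logarithm in the underlying step count cannot be removed, and that standard
extraction with a fixed shift admits no such bound even with exact solves.
\end{abstract}

\section{Introduction}\label{sec:1}
Let $A\in\mathbb{C}^{n\times n}$ be a large matrix, not assumed to be Hermitian or
diagonalizable. Given a target $\tau\in\mathbb{C}$ that is not an eigenvalue, we
seek eigenpairs with eigenvalues in the disc
\[
 \Delta=\{z\in\mathbb{C}:|z-\tau|\le h\}.
\]
We treat this as the case $T(z)=A-zI$ of the problem
\begin{equation}\label{nep}
 T(\lambda)x=0,\qquad x\ne0,
\end{equation}
where $T$ is a holomorphic matrix function and $T(\tau)$ is nonsingular.

The Jacobi--Davidson (JD) method \cite{fokkema,sleijpen} expands a search subspace
by approximate solutions of correction equations. Its cost depends on how many of
these equations must be solved, and how accurately. Eigenvalues clustered near
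$\tau$ make the equations ill conditioned. For Hermitian $A$, Huang \cite{huang}
therefore proposes the JD-V method, which projects several Ritz vectors out of the
equation, and proves that MINRES then converges faster if these vectors are
accurate. The derivation neglects a term, and the effect on the number of outer
iterations is not bounded. In the experiments of \cite{huang} this number grows by
a factor of up to $3.4$.

The outer iteration is poorly understood even for JD itself. Notay \cite{notay}
and Hochstenbach and Notay \cite{hochnotay} relate the inner residual to the
progress made by one correction. Aishima \cite{aishima} proves global convergence
results for symmetric matrices. For general matrices, Lee and Stewart \cite{lee}
study the observation that the related residual Arnoldi method tolerates a fixed
relative error at every step. Jia and Li \cite{jiali,jiali2} quantify this for one
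expansion and a simple eigenvalue, in terms of its separation from the rest of the
matrix. They remark that an analysis accounting for all accumulated errors ``is
much harder and seems impossible'' \cite[section~1]{jiali}. The recent theory of
Grigori, Park, and Simunec \cite{grigori} is local and assumes exact solves. We
know of no earlier bound, independent of $n$, on the number of outer iterations of
an inexact JD method for general matrices from a general start.

In this paper we prove such a bound for a harmonic form of JD-V with the fixed
shift $\tau$. Let $A-\tau I$ have $m$ singular values below $g$, and let the inner
tolerance $\eta$ satisfy $\eta^2+(h/g)^2<1$. We first count the steps of an
unrestarted run that correct a harmonic Ritz pair with value in $\Delta$ and
relative residual at least $\eps$. Whatever the initial subspace and the inner
errors, their number is
\[
 O\big(m\log^2(1/\eps)\big),\qquad\mbox{and also at most}\qquad
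 \frac{\ell\log(1/\eps)}{\log(1/q)}+O\big(\ell+m\log^2(2+\kappa)\big)
\]
(Theorem~\ref{thm:count}). Here $\ell$ is the number of eigenvalues in $\Delta$,
$\kappa$ bounds $h\|(A-zI)^{-1}\|$ on $\partial\Delta$, and $q<1$ is any number
above $\sin(\arcsin\eta+\arcsin(h/g))$. The implied constants depend only on
$\eta$, $h/g$ and $q$. Thus clustering and ill conditioning cause a delay, but do
not require a smaller inner tolerance. With a safeguard for the steps at which
$\Delta$ contains no harmonic Ritz value, we obtain our main result,
Theorem~\ref{thm:global}. If $\Delta$ contains an eigenvalue, the unrestarted
method converges from almost every starting vector, with bounds of the same form.
Both theorems are proved for \eqref{nep}, under hypothesis \eqref{H} below.

We also show that, if a cheap solver is accurate outside a cluster, only a bounded
number of correction equations need a better one. For pencils with simple
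eigenvalues near $\tau$, we extend the step count to thick restarts. Throughout,
arithmetic is exact. Convergence means a small residual for some value in
$\Delta$, which need not approximate the eigenvalue closest to $\tau$.

The proof follows a determinant that measures how much of the set of all
approximate eigenvectors is still missing from the subspace. Determinant arguments
of this kind are known for GMRES \cite{moret}, for greedy reduced bases
\cite{devore}, and as the elliptical potential lemma of online learning
\cite{abbasi}. The safeguard is a greedy reduced basis step. For linear systems,
geometric convergence with a fixed inner tolerance is studied by G\"uttel and
Nyman \cite{guettel}.

Section~\ref{sec:2} describes the method. Section~\ref{sec:3} analyzes the outer
and inner iterations, and section~\ref{sec:4} treats restarts and deflation.
Section~\ref{sec:5} gives lower bounds and a counterexample for standard
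extraction. Conclusions follow in section~\ref{sec:6}.

\section{The harmonic JD-V method}\label{sec:2}
Norms are $2$-norms. For a subspace $\WW$, let $P_\WW$ be the orthogonal projector
onto $\WW$, and let $Q_\WW=I-P_\WW$.

Given a search subspace $\XX$, define the test space $\WW=T(\tau)\XX$. A harmonic
Ritz pair \cite{fokkema,hochsleijpen,morgan} is a pair $(\theta,x)$ with
$0\neq x\in\XX$ and $T(\theta)x\perp\WW$. For any pair with $x\in\XX$ we write
\begin{equation}\label{wr}
 w=T(\tau)x,\qquad r=Q_\WW T(\theta)x.
\end{equation}
For a harmonic Ritz pair, $r$ is the full residual. Given $0<\eps\le1/2$, a pair
is accepted if
\begin{equation}\label{stop}
 \|T(\theta)x\|<\eps\|w\|.
\end{equation}
If $T(z)=A-zI$ and $\theta\in\Delta$, then $w=T(\theta)x+(\theta-\tau)x$, and
\eqref{stop} implies $\|Ax-\theta x\|\le2\eps h\|x\|$.

To expand $\XX$, choose any subspace $\YY\subseteq\WW$ and solve
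\begin{equation}\label{corr}
 Q_\YY T(\tau)\,t=-r
\end{equation}
to a relative residual $\eta<1$, with any solver and any side condition on $t$.
The choice $\YY=\{0\}$ gives the expansion of the shift-invert residual Arnoldi
and nonlinear Arnoldi methods \cite{lee,voss}. The choice $\YY=\spans\{w\}$,
$t\perp x$, gives the JDQZ equation \cite{fokkema} with shift $\tau$. Taking $\YY$
to be the image under $T(\tau)$ of the approximate eigenvectors of a cluster gives
the counterpart of JD-V. For Hermitian $T(\tau)$, the side condition $t\perp\YY$
makes this system Hermitian. Projecting out a whole subspace, $\YY=\WW$, has
precedents in \cite{desturler,genseberger}.

Since $Q_\WW Q_\YY=Q_\WW$ and $Q_\WW r=r$, every such approximate solution satisfies
\begin{equation}\label{inner}
 \|Q_\WW T(\tau)t+r\|\le\eta\|r\|.
\end{equation}
This is the only property of $t$ that we use. No term has been neglected, so all
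bounds below hold for every $\YY$, however inaccurate the vectors spanning it.
If $r\ne0$, then \eqref{inner} implies $t\notin\XX$.

It remains to say what is done when no harmonic Ritz value lies in $\Delta$. Let
$x_0\in\XX$ be the starting vector and $b=T(\tau)x_0/\|T(\tau)x_0\|$. For each
$z\in\Delta$ there is then a unique $x(z)\in\XX$ with
\begin{equation}\label{safe}
 r(z):=T(z)x(z)-b\perp\WW.
\end{equation}
A \emph{safeguard pair} is a pair $(\theta,x(\theta))$ with
\begin{equation}\label{safe2}
 \theta\in\partial\Delta,\qquad
 \|r(\theta)\|\ge\tfrac12\max_{z\in\partial\Delta}\|r(z)\|.
\end{equation}
For it, the vector $r$ in \eqref{wr} is $r(\theta)$. Finding it is a search over
one real variable, in which only projected systems are solved.

\begin{algorithm}[htbp]
\caption{Safeguarded harmonic JD-V for the disc $\Delta$.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\XX=\spans\{x_0\}$.
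\LOOP
\STATE If there are harmonic Ritz pairs with $\theta\in\Delta$, select any one of
them as $(\theta,x)$. Otherwise select a safeguard pair.
\STATE If \eqref{stop} holds, return $(\theta,x)$.
\STATE Compute $t$ satisfying \eqref{inner}, and set $\XX=\spans\{\XX,t\}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:3}
Let $T$ be holomorphic for $|z-\tau|<g$, where $g>h$, and put
\[
 M(z)=I-T(z)T(\tau)^{-1},\qquad\mbox{so that}\qquad T(z)x=(I-M(z))w.
\]
We assume that an orthogonal projector $P$ of rank at most $m$ satisfies
\begin{equation}\label{H}
 \|(I-P)M(z)\|\le1\qquad\mbox{for } |z-\tau|<g.
\end{equation}
The singular value decomposition gives such a $P$ in the following cases.
\begin{itemize}
\item If $T(z)=A-zI$, then $M(z)=(z-\tau)(A-\tau I)^{-1}$, and $m$ is the number
of singular values of $A-\tau I$ below $g$.
\item If $T(z)=A-zB$, then $m$ is the number of singular values of
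$B(A-\tau B)^{-1}$ above $1/g$.
\item If $T(z)=\sum_{j=0}^d(z-\tau)^jA_j$, then $m$ may be taken as the total
number of singular values above $1/d$ of the matrices $g^jA_jA_0^{-1}$,
$1\le j\le d$.
\end{itemize}
The algorithm uses neither $g$ nor $m$, so $g$ may be chosen to optimize the bounds.

Put $s=h/g$, and assume that $\eta^2+s^2<1$. Then $\arcsin\eta+\arcsin s<\pi/2$,
and we can fix $q$ with
\begin{equation}\label{q}
 q_0:=\sin(\arcsin\eta+\arcsin s)<q<1.
\end{equation}
Note that $q_0\le\eta+s$. The bounds are expressed through
\[
 \gamma=\frac{2}{\sqrt{q^2-q_0^2}},\qquad C=\frac{3\gamma}{1-s},\qquad
 \Lambda(a)=\frac12\sum_{j\ge0}\log\big(1+a^2(j+1)^2s^{2j}\big).
\]
To estimate $\Lambda$, let $0<\delta<1$ and $\hat a=a/(1-s^\delta)$. We have
$(j+1)s^{\delta j}\le1/(1-s^\delta)$ and
$\int_0^{Y}y^{-1}\log(1+y)\,dy\le\frac12\log^2Y+2$. Comparing the sum with an
integral gives
\begin{equation}\label{Lam}
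 \Lambda(a)\le\frac12\log(1+\hat a^2)+\frac{\log^2\hat a+1}{2(1-\delta)\log(1/s)}.
\end{equation}
In particular, $\Lambda(a)\le(1+o(1))\log^2a/(2\log(1/s))$ as $a\to\infty$.

\subsection{The effect of one expansion}
Let $S(z)=(I-P)M(z)$. Since $S(\tau)=0$, the Schwarz lemma gives
$\|S(z)\|\le|z-\tau|/g$. Hence
\[
 R(z):=(I-S(z))^{-1}=\sum_{j\ge0}R_j\Big(\frac{z-\tau}{g}\Big)^j
\]
is holomorphic for $|z-\tau|<g$. On $\Delta$ we have $\|S(z)\|\le s$ and
$\|R(z)\|\le1/(1-s)$. For any vector $r$, the vector $d=R(z)r$ satisfies
$\|d-r\|=\|S(z)d\|\le\|d\|$. Squaring gives
\begin{equation}\label{pos}
 2\operatorname{Re}\,r^*R(z)r\ge\|r\|^2.
\end{equation}

Call a pair $(\theta,x)$ with $\theta\in\Delta$ and $0\neq x\in\XX$
\emph{admissible} if $T(\theta)x-r\in\range(P)$. Harmonic Ritz pairs with
$\theta\in\Delta$ are admissible. An expansion need not bring the subspace
appreciably closer to any eigenvector. It does bring it closer to the following
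vector.

\begin{lemma}\label{lem:step}
Let $(\theta,x)$ be admissible with $\|r\|=1$, let $t$ satisfy \eqref{inner}, and
let the subspace $\WW'$ contain $\WW$ and $T(\tau)t$. Then
$u=R(\theta)P(w-r)$ satisfies
\[
 \dist(u,\WW)\ge\tfrac12,\qquad \dist(u,\WW')\le q_0\dist(u,\WW).
\]
\end{lemma}

\begin{proof}
Admissibility means $(I-P)(w-M(\theta)w-r)=0$, that is,
$(I-S(\theta))w=r+P(w-r)$. Thus $w=d+u$ with $d=R(\theta)r$, and
$Q_\WW u=-Q_\WW d$. Since $r\perp\WW$, \eqref{pos} gives
$\|Q_\WW d\|\ge|r^*d|\ge1/2$.

We measure angles between complex lines. From $\|d-r\|\le s\|d\|$ we get
$\sin\angle(d,r)\le s$. Replacing $d$ by $Q_\WW d$ preserves $r^*d$ and does not
increase the norm, so $\sin\angle(Q_\WW u,r)\le s$. By \eqref{inner}, the vector
$v=Q_\WW T(\tau)t\in\WW'$ is nonzero and $\sin\angle(v,r)\le\eta$. The triangle
inequality for angles gives $\sin\angle(Q_\WW u,v)\le q_0$. Finally,
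$\dist(u,\WW')\le\|Q_\WW u\|\sin\angle(Q_\WW u,v)$.
\end{proof}

\subsection{A determinant estimate}
The vector $u$ changes from step to step, so the factors $q_0$ cannot simply be
multiplied. The next two lemmas show that all these vectors lie in a thin
ellipsoid, and that the factors multiply in a determinant attached to it.

\begin{lemma}\label{lem:ell}
Let $\Gamma_0=\sum_{j\ge0}(j+1)^2s^{2j}R_jPR_j^*$. Then
\begin{equation}\label{ell}
 |y^*R(z)Pc|^2\le2\|c\|^2\,y^*\Gamma_0y
 \qquad\mbox{for all } z\in\Delta \mbox{ and } y,c\in\mathbb{C}^n,
\end{equation}
and $\log\det(I+a^2Z\Gamma_0Z^*)\le2m\Lambda(a)$ whenever $\|Z\|\le1$.
\end{lemma}

\begin{proof}
We first show $\|R_j\|\le1$. We have $R_0=I$. On a circle $|z-\tau|=\varrho g$ with
$\varrho<1$, the matrix $H=R+R^*-I$ is positive semidefinite by \eqref{pos}. Its
mean is $I$, and its $j$th Fourier coefficient is $\varrho^jR_j$ for $j\ge1$.
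Averaging $|y^*Hc|\le(y^*Hy+c^*Hc)/2$ for unit vectors $y,c$ gives
$\varrho^j\|R_j\|\le1$. Now let $\varrho\to1$.

Next, $|y^*R(z)Pc|\le\|c\|\sum_js^j\|PR_j^*y\|$. The Cauchy--Schwarz inequality and
$\sum_j(j+1)^{-2}<2$ give \eqref{ell}. The $j$th term of $Z\Gamma_0Z^*$ has rank at
most $m$ and norm at most $(j+1)^2s^{2j}$. The last claim therefore follows from
\begin{equation}\label{sub}
 \det(I+X+Y)\le\det(I+X)\det(I+Y)\qquad(X,Y\succeq0).
\end{equation}
\end{proof}

\begin{lemma}\label{lem:det}
Let $\Gamma\succeq0$ and $\Phi(\WW)=\log\det(I+\gamma^2Q_\WW\Gamma Q_\WW)$. Let
$\WW_0\subseteq\dots\subseteq\WW_L$. Suppose that for $N$ indices $k<L$ there is a
vector $u$, depending on $k$, with
\[
 uu^*\preceq\Gamma,\qquad \dist(u,\WW_k)\ge\tfrac12,\qquad
 \dist(u,\WW_{k+1})\le q_0\dist(u,\WW_k).
\]
Then
\[
 2N\log(1/q)\le\Phi(\WW_0)-\Phi(\WW_L)\le\log\det(I+\gamma^2\Gamma).
\]
\end{lemma}

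\begin{proof}
Let $D_k=I+\gamma^2\Gamma^{1/2}Q_{\WW_k}\Gamma^{1/2}$. Then
$\Phi(\WW_k)=\log\det D_k$ and
$I\preceq D_{k+1}\preceq D_k\preceq I+\gamma^2\Gamma$. At one of the $N$ indices,
$uu^*\preceq\Gamma$ gives $u=\Gamma^{1/2}c$ with $\|c\|\le1$. Put
$\delta=\dist(u,\WW_k)$. Since $\gamma^2\delta^2(q^2-q_0^2)\ge1$,
\[
 c^*D_{k+1}c\le1+\gamma^2q_0^2\delta^2\le q^2\gamma^2\delta^2\le q^2c^*D_kc.
\]
So all eigenvalues of $D_k^{-1/2}D_{k+1}D_k^{-1/2}$ lie in $(0,1]$, and one is at
most $q^2$. Hence $\det D_{k+1}\le q^2\det D_k$. At the other indices the
determinant does not increase.
\end{proof}

\subsection{The number of outer iterations}
Consider any nested search subspaces $\XX_0\subseteq\XX_1\subseteq\cdots$. We say
that step $k$ \emph{corrects} a pair $(\theta,x)$ of $\XX_k$ if $\XX_{k+1}$
contains a vector $t$ satisfying \eqref{inner} for that pair. For a compact set
$\Omega\subseteq\Delta$ with no eigenvalue on its boundary, let
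\[
 \kappa(\Omega)=\max_{z\in\partial\Omega}\|T(\tau)T(z)^{-1}-I\|.
\]
For $T(z)=A-zI$, this is the maximum of $|z-\tau|\,\|(A-zI)^{-1}\|$. Eigenvalues
are counted with their multiplicities as zeros of $\det T$.

\begin{theorem}\label{thm:count}
Assume \eqref{H}, $\eta^2+s^2<1$ and \eqref{q}, and let the search subspaces be nested.

{\rm(i)} The number $N$ of steps that correct an admissible pair with
$\|r\|\ge\eps\|w\|$ satisfies
\begin{equation}\label{count1}
 N\log(1/q)\le m\Lambda(C/\eps).
\end{equation}

{\rm(ii)} Let the compact set $\Omega\subseteq\Delta$ contain $\ell$ eigenvalues,
none on its boundary. The number $N$ of steps that correct a harmonic Ritz pair
with $\theta\in\Omega$ and $\|r\|\ge\eps\|w\|$ satisfies
\begin{equation}\label{count2}
 N\log(1/q)\le\ell\log(C/\eps)+m\Lambda(C\kappa(\Omega)).
\end{equation}
\end{theorem}

\begin{proof}
At a counted step, scale $x$ and $t$ so that $\|r\|=1$, and take $u$ from
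Lemma~\ref{lem:step}. Since $w\perp r$, we have $\|w-r\|^2\le2/\eps^2$.

(i) By \eqref{ell}, $uu^*\preceq4\eps^{-2}\Gamma_0$. Lemmas~\ref{lem:det} and
\ref{lem:ell} give $N\log(1/q)\le m\Lambda(2\gamma/\eps)$, and $2\gamma\le C$.

(ii) Write $\kappa=\kappa(\Omega)$. By Keldysh's theorem (see \cite{beyn}), the
coefficients of the principal part of $T(z)^{-1}$ at an eigenvalue have their
ranges in the span of a canonical system of Jordan chains. The dimension of this
span is at most the multiplicity. Since $(I-M(z))^{-1}=T(\tau)T(z)^{-1}$, there is
a subspace $\UU$ with $\dim\UU\le\ell$ such that $Q_\UU(I-M(z))^{-1}$ extends
holomorphically to a neighborhood of $\Omega$. The same is then true of
\[
 F(z):=Q_\UU\big[(I-M(z))^{-1}-R(z)\big]=Q_\UU R(z)PM(z)(I-M(z))^{-1}.
\]
The identity $F(z)(I-M(z))w=Q_\UU R(z)PM(z)w$ holds away from the eigenvalues, and
hence at $z=\theta$ by continuity. For a harmonic Ritz pair, $(I-M(\theta))w=r$
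and $M(\theta)w=w-r$. Therefore $Q_\UU u=F(\theta)r$.

On $\partial\Omega$ we have $\|M(z)(I-M(z))^{-1}\|\le\kappa$. So \eqref{ell} gives
\[
 |y^*F(z)r|^2\le2\kappa^2\,y^*Q_\UU\Gamma_0Q_\UU y
\]
there, for every $y$. By the maximum principle this also holds at $z=\theta$.
Moreover, $\|u\|^2\le2/((1-s)\eps)^2$. Splitting $u=P_\UU u+Q_\UU u$, we obtain
\begin{equation}\label{Gam}
 uu^*\preceq\Gamma:=\frac{4}{(1-s)^2\eps^2}P_\UU+4\kappa^2Q_\UU\Gamma_0Q_\UU.
\end{equation}
This matrix does not depend on the step. By \eqref{sub} and Lemma~\ref{lem:ell},
\[
 \log\det(I+\gamma^2\Gamma)\le2\ell\log(C/\eps)+2m\Lambda(C\kappa),
\]
and Lemma~\ref{lem:det} completes the proof.
\end{proof}

Theorem~\ref{thm:count} applies to the method without safeguard, but does not
exclude that its harmonic Ritz values stay outside $\Delta$. The safeguard closes
this gap.

\begin{theorem}\label{thm:global}
Assume \eqref{H}, $\eta^2+s^2<1$ and \eqref{q}. Let $\lambda\in\Delta$ be an
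eigenvalue with a unit left eigenvector $y$, and suppose that $\xi=|y^*b|>0$.
Then Algorithm~{\rm\ref{alg}} returns a pair with $\theta\in\Delta$ that satisfies
\eqref{stop}, after a number $N$ of expansions with
\begin{equation}\label{glob1}
 N\log(1/q)\le(m+1)\,\Lambda\Big(\frac{3C}{\xi\eps}\Big).
\end{equation}
If $\Delta$ contains $\ell$ eigenvalues, none on its boundary, then also
\begin{equation}\label{glob2}
 N\log(1/q)\le\ell\log\frac C\eps
 +(2m+1)\,\Lambda\Big(\frac{3C(1+\kappa(\Delta))}{\xi}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $P'$ be the orthogonal projector onto $\range(P)+\spans\{b\}$. It has rank at
most $m+1$ and satisfies \eqref{H}. By \eqref{safe}, every pair selected by the
algorithm is admissible with respect to $P'$.

Consider a safeguard step. The function $r(z)$ in \eqref{safe} is holomorphic near
$\Delta$, and $y^*T(\lambda)=0$ gives $y^*r(\lambda)=-y^*b$. By the maximum
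principle, $\max_{\partial\Delta}\|r(z)\|\ge\xi$. Thus $\|r\|\ge\xi/2$ by
\eqref{safe2}. Since $r\perp b$ and $\xi\le1$,
\begin{equation}\label{sg}
 \|T(\theta)x\|=(1+\|r\|^2)^{1/2}\le3\|r\|/\xi.
\end{equation}
For harmonic Ritz pairs, $\|T(\theta)x\|=\|r\|$. Hence every selected pair that
fails \eqref{stop} has $\|r\|\ge\xi\eps\|w\|/3$. Theorem~\ref{thm:count}(i), with
$P'$ and $\xi\eps/3$ in place of $P$ and $\eps$, proves termination and
\eqref{glob1}.

For \eqref{glob2}, count the steps that correct harmonic Ritz pairs by
Theorem~\ref{thm:count}(ii) with $\Omega=\Delta$. At a safeguard step
$\theta\in\partial\Delta$, so \eqref{sg} gives
\[
 \|w\|\le(1+\kappa(\Delta))\|T(\theta)x\|\le3(1+\kappa(\Delta))\|r\|/\xi.
\]
Count these steps by Theorem~\ref{thm:count}(i) with $P'$, and add the two bounds.
\end{proof}

\begin{remark}
Let $x_0$ be uniformly distributed on the unit sphere of $\mathbb{C}^n$. For a
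fixed unit vector $c$, the probability that $|c^*x_0|^2<\delta/n$ is at most
$\delta$. So, with probability at least $1-\delta$,
\[
 \xi\ge\frac{\|T(\tau)^*y\|}{\|T(\tau)\|}\sqrt{\delta/n}.
\]
For $T(z)=A-zI$ the first factor is $|\lambda-\tau|/\|A-\tau I\|$. The condition
number of $\lambda$ does not enter \eqref{glob1}, and $\lambda$ may be defective.
\end{remark}

\begin{remark}\label{rem:inv}
If $\range(P)$ is invariant under every $M(z)$, then $S(z)P=0$ and $R_jP=0$ for
$j\ge1$. In \eqref{count1}, $\Lambda(a)$ can then be replaced by
$\frac12\log(1+a^2)$. This covers normal matrices, and in particular the setting of
\cite{huang}, with $m$ the size of the cluster and $g$ the distance from $\tau$ to
the remaining eigenvalues. For matrices, the squared logarithm is therefore an
effect of nonnormality.
\end{remark}

\subsection{The inner iterations}
The freedom to add vectors of $\WW$ to the right-hand side can make most inner
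solves cheap. Let $G$ be a fixed approximate inverse of $T(\tau)$, such as a
preconditioner or a polynomial in $A$, which may fail on the cluster. Put
$E=I-T(\tau)G$ and $\omega=\max\{1,\|E\|\}$. At each step, first try
\begin{equation}\label{try}
 t=-G(r-f),\qquad\mbox{where } f\in\WW \mbox{ minimizes } \|E(r-f)\|.
\end{equation}
If the images under $G$ and $E$ of a basis of $\WW$ are stored, this takes two
applications of $G$ per step. Since $Q_\WW T(\tau)t+r=Q_\WW E(r-f)$, condition
\eqref{inner} holds if $\|E(r-f)\|\le\eta\|r\|$. Otherwise call the step
\emph{hard}, and solve \eqref{corr} by any method to the tolerance $\eta/(2\omega)$.

\begin{theorem}\label{thm:inner}
Let $0<\eta<1$, and let at most $m'$ singular values of $E$ exceed $\eta/4$. Then
an unrestarted run with this rule has at most $m'\log_2(4\omega/\eta)$ hard steps.
\end{theorem}

\begin{proof}
At a hard step let $v$ be the unit vector along $Q_\WW T(\tau)t$. Then
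$r/\|r\|=\alpha v+e$ with $|\alpha|\le1$ and $\|e\|\le\eta/(2\omega)$. As
$\dist(Er,E\WW)>\eta\|r\|$, it follows that $\dist(Ev,E\WW)>\eta/2$. The vectors
$v$ of $L$ hard steps are the orthonormal columns of a matrix $V$, and each lies
in all later test spaces. Gram--Schmidt orthogonalization of $EV$ and interlacing
of singular values give
\[
 (\eta/2)^L\le\det(V^*E^*EV)^{1/2}\le\prod_{i=1}^L\sigma_i(E)
 \le\omega^{m'}(\eta/4)^{L-m'}.
\]
Thus $2^L\le(4\omega/\eta)^{m'}$.
\end{proof}

For example, let $A$ be Hermitian, $\tau$ real, and $\nu=\|A-\tau I\|>g$. The
Chebyshev residual polynomial for the set $g\le|\lambda-\tau|\le\nu$, of degree
$O((\nu/g)\log(8/\eta))$, gives $m'=m$ and $\omega=1$. All but $m\log_2(4/\eta)$
corrections then cost $O((\nu/g)\log(8/\eta))$ products with $A$. This is the order
obtained in \cite{huang} for MINRES at an interior target. Here it requires no
assumption on the accuracy of the Ritz vectors, although the polynomial requires
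values for $g$ and $\nu$.

\section{Thick restart and deflation}\label{sec:4}
We keep the assumptions of Theorem~\ref{thm:count} on $T$, $\eta$ and $q$, and put
\[
 K=\max_{z\in\Delta}\|M(z)\|,\qquad \beta=1+\frac K{1-s},\qquad
 \Theta=\frac{\beta^{3m}}{1-s}.
\]

\begin{lemma}\label{lem:stab}
Let $W$ have orthonormal columns. If $W^*(I-M(z))W$ is nonsingular on $\Delta$,
then its inverse has norm at most $\Theta$ for $|z-\tau|\le h/2$.
\end{lemma}

\begin{proof}
Write $W^*(I-M)W=(I-W^*SW)(I-J)$, where $J=(I-W^*SW)^{-1}W^*PMW$. On $\Delta$, the
matrix $J$ has rank at most $m$ and norm at most $\beta-1$. So at most $m$ singular
values of $I-J$ exceed $1$, and none exceeds $\beta$. The function
$m\log\beta-\log|\det(I-J)|$ is therefore nonnegative and harmonic on $\Delta$. It
equals $m\log\beta$ at $\tau$, so by Harnack's inequality it is at most
$3m\log\beta$ for $|z-\tau|\le h/2$. There $|\det(I-J)|\ge\beta^{-2m}$, and hence
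$\sigma_{\min}(I-J)\ge\beta^{-3m}$. Finally, $\|(I-W^*SW)^{-1}\|\le1/(1-s)$.
\end{proof}

\begin{remark}
Suppose that $\|T(z_0)x_0\|<\|T(\tau)x_0\|/\Theta$ for some $|z_0-\tau|\le h/2$. By
Lemma~\ref{lem:stab}, every subspace containing $x_0$ has a harmonic Ritz value in
$\Delta$. The safeguard is then never used, and Theorem~\ref{thm:count} with
$\Omega=\Delta$ bounds the total number of expansions.
\end{remark}

\subsection{Thick restart}
Let $T(z)=A-zB$, so that $M(z)=(z-\tau)M_0$ with $M_0=B(A-\tau B)^{-1}$. A
\emph{thick restart}, as in \cite{fokkema}, replaces $\WW$ by an invariant subspace
of the compression of $M_0$ to $\WW$, and $\XX$ by its preimage under $T(\tau)$.
We require all discarded harmonic Ritz values to lie outside $\Delta$.

\begin{theorem}\label{thm:restart}
Let $T(z)=A-zB$. Let the disc $|z-\tau|\le h/2$ be the union of compact sets
$\Omega_1,\dots,\Omega_\ell$. Suppose that each $\Omega_j$ contains exactly one
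eigenvalue $\lambda_j$, which is simple and not on $\partial\Omega_j$. Put
\[
 D=m\Lambda\big(C\max_j\kappa(\Omega_j)\big)+\log(1+K\Theta).
\]
In a run with $n_{\rm r}$ thick restarts, the number $N$ of steps that correct a
harmonic Ritz pair with $|\theta-\tau|\le h/2$ and $\|r\|\ge\eps\|w\|$ satisfies
\[
 N\log(1/q)\le\ell\log(C/\eps)+(n_{\rm r}+1)\ell D.
\]
\end{theorem}

\begin{proof}
Fix $j$. For $\Omega=\Omega_j$, the space $\UU$ in \eqref{Gam} is spanned by a unit
vector $u_j$ with $M(\lambda_j)u_j=u_j$. Let
\[
 \phi(\WW)=\log\Big(1+\frac{4\gamma^2\dist(u_j,\WW)^2}{(1-s)^2\eps^2}\Big)
 \in[0,\,2\log(C/\eps)].
\]
By \eqref{sub} and Lemma~\ref{lem:ell}, the function $\Phi$ associated with
\eqref{Gam} satisfies $\phi\le\Phi\le\phi+2m\Lambda(C\kappa(\Omega_j))$. By
Lemma~\ref{lem:det}, a cycle between restarts with $N'$ counted steps in $\Omega_j$
thus lowers $\phi$ by at least $2N'\log(1/q)-2m\Lambda(C\kappa(\Omega_j))$.

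At a restart, let $[W_1,W_2]$ be an orthonormal basis of $\WW$ with $W_1$ retained.
Then $W_2^*(I-M(z))W_1=0$, and $W_2^*(I-M(z))W_2$ is nonsingular on $\Delta$. From
$W_2^*(I-M(\lambda_j))u_j=0$ we get
\[
 \big[W_2^*(I-M(\lambda_j))W_2\big]W_2^*u_j=W_2^*M(\lambda_j)Q_\WW u_j.
\]
Lemma~\ref{lem:stab} gives $\|W_2^*u_j\|\le K\Theta\dist(u_j,\WW)$. So the restart
raises $\phi$ by at most $2\log(1+K\Theta)$. Sum over the cycles, and then over $j$.
\end{proof}

If every completed cycle contains at least $L_0=2\ell D/\log(1/q)$ counted steps,
it follows that $N\le2\ell\log(C/\eps)/\log(1/q)+L_0$. The cycle length $L_0$ does
not depend on $\eps$. Unlike Theorem~\ref{thm:global}, this result does not
guarantee that the selected values remain in the disc.

\subsection{Deflation}
Let $T(z)=A-zI$, and let $\Delta$ contain $\ell$ eigenvalues, none on its boundary.
After orthonormal vectors $x_1,\dots,x_j$ have been accepted, apply
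Algorithm~\ref{alg} with a new random start to the compression $A_j$ of $A$ to
their orthogonal complement. With $A_0=A$, put
\[
 E_j=-\sum_{i\le j}(A_{i-1}x_i-\theta_ix_i)x_i^*,\qquad \|E_j\|\le2\sqrt j\,\eps h.
\]
Then $A+E_j$ is block triangular with trailing block $A_j$, so $(A_j-zI)^{-1}$ is a
compression of $(A+E_j-zI)^{-1}$. For sufficiently small $\eps$ and $j<\ell$, the
matrix $A_j$ therefore has $\ell-j$ eigenvalues in $\Delta$.
Theorem~\ref{thm:global} applies to it with the same $m$, with $g-\|E_j\|$ for $g$,
and with $2\kappa(\Delta)$ for $\kappa(\Delta)$. Hence $\ell$ runs give a partial
Schur form for all eigenvalues of $A+E_\ell$ in $\Delta$.

\section{Examples}\label{sec:5}
\subsection{Sharpness of the step counts}
The next result shows that the leading terms of \eqref{count1} and \eqref{count2}
are attained with $\eta$ in place of $q$. Recall that $q$ can be taken arbitrarily
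close to $q_0\le\eta+s$.

\begin{theorem}\label{thm:lower}
Fix $\eta,s\in(0,1)$ and positive integers $\ell,m$. For each small $\eps$ there
are matrices, initial subspaces, choices of harmonic Ritz pairs, and corrections
satisfying \eqref{inner} with the following properties. Here $N$ counts the steps
that correct a harmonic Ritz pair with $\theta\in\Delta$ and $\|r\|\ge\eps\|w\|$.

{\rm(i)} For a Hermitian matrix that satisfies \eqref{H} with rank $\ell$, has
$\ell$ eigenvalues in $\Delta$, and has $\kappa(\Delta)\le\max\{2,s/(1-s)\}$,
\[
 N\ge\frac{\ell\log(1/(4\eps))}{\log(1/\eta)}.
\]

{\rm(ii)} For a matrix that satisfies \eqref{H} with rank $m$,
\[
 N\ge(1-o(1))\frac{m\log^2(1/\eps)}{2\log(1/s)\log(1/\eta)}\qquad(\eps\to0).
\]
\end{theorem}

\begin{proof}
It suffices to treat $\ell=1$ and $m=1$, since one can form a direct sum and work
on its blocks in turn. Let $\tau=0$, $h=1$ and $g=1/s$. In both examples the test
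space is expanded by
\begin{equation}\label{noise}
 v=\sqrt{1-\eta^2}\,r/\|r\|+\eta f,
\end{equation}
where $f$ is a unit vector orthogonal to $\WW$ and $r$. The correction defined by
$At=-\sqrt{1-\eta^2}\,\|r\|v$ has $\|At+r\|=\eta\|r\|$.

(i) Let $A=\diag\{1/2,g,\dots,g\}$ be of sufficiently large order. Then
$A^{-1}=sI+(2-s)uu^*$, where $u$ is the first coordinate vector. Let
$\varphi=\angle(u,\WW)\in(0,\pi/4]$. The vector $w=P_\WW u$ gives a harmonic Ritz
pair with $1/\theta=s+(2-s)\cos^2\varphi\in[1,2]$. Its residual is parallel to
$Q_\WW u$, and
\[
 \|r\|/\|w\|=\theta(2-s)\sin\varphi\cos\varphi\ge\sin\varphi/(2\sqrt2).
\]
The expansion \eqref{noise} multiplies $\sin\varphi$ by $\eta$. Starting from
$\varphi=\pi/4$, we get $\|r_k\|/\|w_k\|\ge\eta^k/4$ for $k\ge0$.

(ii) We construct the run first and the matrix afterwards. Take an orthonormal
basis $e_0,\dots,e_p,f_1,\dots,f_L$. Let $Z$ be the unitary matrix with
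$Ze_j=e_{j+1}$ for $j<p$, $Ze_p=e_0$, and $Zf_k=f_k$. Let $\WW_0=\spans\{e_0\}$.
Given $\WW_k$ and $|z|<g$, define $w_k(z)\in\WW_k$ by
\[
 r_k(z):=(I-szZ)w_k(z)-e_0\perp\WW_k.
\]
We have $(I-szZ)^{-1}e_0=(1-(sz)^{p+1})^{-1}\sum_{j=0}^p(sz)^je_j$. Hence, for $|z|=1$,
\[
 \|w_k(z)\|\le\frac1{1-s},\qquad
 \|r_k(z)\|\ge\frac{1-s}{2}\,\delta_k(z),\qquad
 \delta_k(z):=\dist\Big(\sum_{j=1}^p(sz)^je_j,\ \WW_k\Big).
\]
Let $Y=[se_1,\dots,s^pe_p]$ and $H_k=Y^*Q_{\WW_k}Y$. The mean of $\delta_k^2$ over
the unit circle is $\tr H_k$. Choose $\theta_k$ on the circle with
$\delta_k(\theta_k)^2\ge\tr H_k$ and, if $k\ge1$, with
$w_k(\theta_k)\notin\WW_{k-1}$. Then expand by the vector $v_{k+1}$ given by
\eqref{noise} with $r=r_k(\theta_k)$ and $f=f_{k+1}$.

This choice of $\theta_k$ is possible. The first condition holds on a set of
positive measure. If $w_k(z)\in\WW_{k-1}$, then $w_k(z)=w_{k-1}(z)$, and so
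$v_k^*r_{k-1}(z)=0$. This holomorphic function is nonzero at $\theta_{k-1}$, and
thus has finitely many zeros on the circle.

Since $Y^*f_{k+1}=0$ and $r\perp\WW_k$,
\[
 H_{k+1}=H_k-(1-\eta^2)Y^*rr^*Y/\|r\|^2\succeq\eta^2H_k.
\]
The change has rank one, so $\det H_{k+1}\ge\eta^2\det H_k$. Also
$\det H_0=s^{p(p+1)}$ and $\tr H_k\ge(\det H_k)^{1/p}$. By induction the residuals
are nonzero, and
\begin{equation}\label{low}
 \frac{\|r_k(\theta_k)\|}{\|w_k(\theta_k)\|}\ge
 \frac{(1-s)^2}{2}\,\eta^{k/p}s^{(p+1)/2}.
\end{equation}

The vectors $w_k(\theta_k)$, $0\le k\le L$, are linearly independent, and
$e_p\notin\WW_L$ because $H_L$ is nonsingular. So there is a vector $c$ with
$\theta_kc^*w_k(\theta_k)=1$ for all $k$ and $c^*e_p=0$. The last condition makes
$M_0=sZ+e_0c^*$ nonsingular. Let $A=M_0^{-1}$ and $\XX_k=M_0\WW_k$. Then \eqref{H}
holds with $P=e_0e_0^*$. Moreover, $(\theta_k,M_0w_k(\theta_k))$ is a harmonic Ritz
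pair with residual
\[
 (I-\theta_kM_0)w_k(\theta_k)=r_k(\theta_k).
\]
With $p=\lceil\log(1/\eps)/\log(1/s)\rceil$, the right-hand side of \eqref{low} is
at least $\eps$ for all $k\le p\,(\frac12\log(1/\eps)-O(1))/\log(1/\eta)$. Taking
$L$ larger than this number proves the claim.
\end{proof}

The pairs selected in (ii) lie in $\Delta$, as Theorem~\ref{thm:count} allows, but
need not be the ones closest to $\tau$.

\subsection{Standard extraction}
Standard Ritz vectors may fail to converge in a good subspace
\cite{jiastewart,shao}, and JD may stagnate \cite{wupang}. The following example
shows that, with a fixed shift, neither exact solves nor the choice of projector
can repair this for non-Hermitian matrices.

\begin{theorem}\label{thm:standard}
Let $0<\tau<1$, $\delta>0$ and $L\ge1$. There are a normal matrix $A=0\oplus U$,
with $U$ unitary of order at most $2L+1$, and a vector $x_0=(1,\delta c)$ with
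$\|c\|=1$, such that the following holds for every $k\le L$. Each standard Ritz
vector of $A$ in
\[
 \mathcal K_k=\spans\{(A-\tau I)^{-j}x_0:0\le j<k\}
\]
is either a multiple of $x_0$ or, after normalization, has residual norm at least
$1-\tau$.
\end{theorem}

\begin{proof}
The functions $\bar\zeta(\zeta-\tau)^{-j}$, $0\le j<L$, have mean zero on the unit
circle, since their expansions contain only negative powers of $\zeta$. By
Carath\'eodory's theorem, they also have mean zero for some probability measure
with at most $2L+1$ atoms $\zeta_i$ on the circle. Let its weights be $c_i^2$, and
let $U=\diag\{\zeta_i\}$. Then $0\ne Ax_0\perp\mathcal K_L$. In particular
$\mathcal K_k$ is not invariant under $A$, so it has dimension $k$.

Let $f_j=(A-\tau I)^{-j}Ax_0$. The vectors $x_0,f_1,\dots,f_{k-1}$ form a basis of
$\mathcal K_k$, and $Af_j=\tau f_j+f_{j-1}$ with $f_0=Ax_0\perp\mathcal K_k$. So the
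compression of $A$ annihilates $x_0$ and acts on $f_1,\dots,f_{k-1}$ as one Jordan
block with eigenvalue $\tau$. Up to scaling, its only eigenvectors are $x_0$ and
$f_1$. Since $f_1$ lies in the second summand,
$\|(A-\tau I)f_1\|\ge(1-\tau)\|f_1\|$.
\end{proof}

An exact solution of the standard JD or JD-V equation with shift $\tau$ satisfies
$(A-\tau I)t+(A-\theta I)x\in\XX$. Hence $t\in\XX+(A-\tau I)^{-1}\XX$, and every
search subspace generated from $x_0$ is some $\mathcal K_k$. For small $\tau$ and
$\delta$, these methods therefore make no progress while the dimension is at most
$L$, although the eigenvalue $0$ is simple, perfectly conditioned and well
separated. For the same matrices, \eqref{H} holds with $m=1$ and $g=1-\tau$.

\section{Conclusions}\label{sec:6}
With harmonic extraction and a fixed shift, the number of unconverged JD steps in a
disc is controlled by the number of small singular values of $A-\tau I$. A fixed
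inner tolerance with $\eta^2+(h/g)^2<1$ suffices, whatever the gaps and the Jordan
structure. With a safeguard, the unrestarted method converges from almost every
start if the disc contains an eigenvalue. The same holds for holomorphic problems
satisfying \eqref{H}. Taking the JD-V projector from the test space leaves all
these bounds unchanged. Global convergence with restarts, and the analysis of
variable shifts, are not settled here.

\end{document}
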